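# Teaching Without Overgeneralization: Function Boxes and Speedable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin and Kriķis showed that a teacher can lead a learner to a program *extending* any partial recursive target, provided the learner's unknown programming system, its "function box," obeys a known speed bound. We determine when "extending" can be improved to "equal to." The teacher uses Turing machines, and the learner's box is guaranteed to have an equivalent program, within the speed bound, for every machine.

For primitive recursive boxes, a target can be taught exactly if and only if its graph is nonspeedable in the sense of Blum and Marques. For a speedable graph, no protocol guarantees any fixed positive probability of success, even if the box is acceptable and as fast as the teacher's, a fixed number of errors is tolerated, and the guesses need not converge. We also characterize the classes that can be taught exactly to such boxes. Every target becomes teachable to them if an unbounded finite number of errors is tolerated, or if the speed bound is realized by a limiting recursive compiler. For arbitrary recursive boxes, the exactly teachable targets are those with recursive graphs, even when a fast recursive compiler exists.

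**Keywords:** teacher, function box, inductive inference, overgeneralization, speedable set, semilow set

## 1. Introduction

In this paper we ask how far the main positive result of Angluin and Kriķis (2003) can be strengthened. Their learner must find a program for a target function in a programming system that it can inspect only by running programs. The teacher has a program for the target in a different system. If the learner's system is slower than the teacher's by at most a known recursive amount, the teacher can say how long to wait for each answer. Their Theorem 2 shows that this suffices to teach every partial recursive function.

In that theorem the learned program need only extend the target. For a language the concession is a serious one. If a recursively enumerable (r.e.) set is represented by the function that is 0 on the set and undefined elsewhere, then a program that accepts everything extends every target. Can the teacher also convey where the program should *not* answer?

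Two different things can go wrong.

- A correct program may be too slow, so that the learner cannot tell it from one that will never answer.
- A correct program may be too fast. It answers long before the teacher can confirm the answer, so that the learner cannot tell it from one that overgeneralizes.

The negative results of Angluin and Kriķis rest on the first difficulty, and their speed bound removes it. We study the second. Think of a teacher who recognizes theorems by searching for proofs, and a pupil who quickly declares some sentence to be a theorem. While the search continues, the teacher does not know whether the pupil is mistaken or has a better method.

This suggests that a concept can be taught exactly only if there is an essentially best method of recognizing it. Blum and Marques (1973) studied this property under the name *nonspeedability*. We prove that it is the precise condition for teaching a target exactly to all primitive recursive systems that obey a speed bound. The lower bound survives randomization and any fixed number of errors. We then characterize the teachable classes, and find that the obstruction of Gold (1967), an infinite language together with its finite subsets, persists when the teacher knows a program. Finally we show which changes in the assumptions remove the lower bound and which make it stronger.

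Besides the paper of Angluin and Kriķis, the closest work is that of Soare (1977), whose characterization of nonspeedable sets we use, and that of Jain and Stephan (2010). The latter show that a programming system is effectively optimal for learning in the limit just when standard programs can be translated into it in the limit. There the learner is designed for one known system. Here one protocol must serve a whole class of unknown systems.

## 2. Preliminaries

Let $t_0,t_1,\dots$ be the functions computed by a standard listing of Turing machines, and let $T_k(x)$ be the running time of machine $k$ on $x$. A nonhalting computation has infinite running time. Put $W_k=\mathrm{Dom}(t_k)$, and let $K$ be the halting set. We identify a partial function with its graph, coded as a set of numbers, so $f\subseteq h$ means that $h$ extends $f$. The relations $\subseteq^*$ and $=^*$ allow finitely many exceptions.

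We write $f=^a h$ if $f$ and $h$ differ on at most $a$ inputs, counting those on which just one is defined. A *conflict* is an input on which both are defined and their values differ. For an r.e. set $A$, let $Z_A$ be 0 on $A$ and undefined elsewhere. We use basic facts about the arithmetical hierarchy, and the recursion theorem with parameters.

### 2.1. Function boxes and teachers

The following notions are from Angluin and Kriķis (2003). A *function box* is a total recursive function $g(j,x,s)$ with values in $\mathbf N\cup\{?\}$. The running time $G_j(x)$ of program $j$ is the least $s$ with $g(j,x,s)\ne{?}$, and $g_j(x)$ is the value obtained at that $s$. If there is no such $s$, then $g_j(x)$ is undefined. The *standard box* has $t(k,x,s)=t_k(x)$ if $T_k(x)\le s$, and $t(k,x,s)={?}$ otherwise. It is primitive recursive.

A box is *acceptable* if it contains all the partial recursive functions and has a recursive composition function. It suffices that there be a total recursive $r$ with $g_{r(k)}=t_k$ for all $k$, since programs can then be converted to Turing machines, composed, and converted back.

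Fix a uniformly recursive listing $g^0,g^1,\dots$ of the primitive recursive boxes, and a total recursive $q$ with $t_{q(p,j)}=g^p_j$.

A *pair* consists of two machines, a learner and a teacher, which may exchange arbitrary messages. The learner has oracle access to a box $g$. Both can read a *presentation* of the target $f$, that is, a listing of its graph in any order, with repetitions and pauses allowed. Our teacher has the standard box and is given an index $i$ with $t_i=f$.

The learner outputs guesses, and the most recent one is its *current guess*. It *converges to $j$* if its current guess is $j$ from some step on. Steps of both machines are counted. Pairs are deterministic unless we say otherwise. The *standard presentation* of $t_i$ is obtained by a fixed dovetailing of machine $i$.

### 2.2. Speedable sets

An r.e. set $A$ is *speedable* (Blum & Marques, 1973) if for every $i$ with $W_i=A$ and every total recursive $h$, there is a $j$ with $W_j=A$ such that $T_i(x)>h(x,T_j(x))$ for infinitely many $x\in A$.

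Soare (1977) proved that an r.e. set $A$ is nonspeedable if and only if its complement is *semilow*, meaning that $\{e: W_e\not\subseteq A\}$ is recursive in $K$. The complement is *semilow$_{1.5}$* if $\{e:W_e\subseteq^* A\}$ is $\Sigma_2$ (see Bennison & Soare, 1978). We need these conditions in a form suited to functions. Let

$$\mathrm{Sub}(f)=\{e:t_e\subseteq f\}.$$

**Lemma 1.** *Let $f$ be partial recursive. Its graph is nonspeedable if and only if $\mathrm{Sub}(f)$ is $\Sigma_2$. The complement of its graph is semilow$_{1.5}$ if and only if $\{e:t_e\subseteq^* f\}$ is $\Sigma_2$.*

**Proof:** The set $\{e:W_e\subseteq f\}$ is $\Pi_2$, so it is recursive in $K$ just when it is $\Sigma_2$. By Soare's theorem it remains only to pass between sets and functions. In one direction, an r.e. index for the graph of $t_e$ can be computed from $e$.

In the other, enumerate $W_e$ as a set of pairs, keeping the first pair for each argument and discarding the rest. This gives, uniformly in $e$, a partial recursive function $h_e$ and an r.e. set $D_e$ of discarded pairs. Then $W_e\subseteq f$ if and only if $h_e\subseteq f$ and $D_e$ is empty. Likewise, $W_e\subseteq^* f$ if and only if $h_e\subseteq^* f$ and $D_e$ is finite, because a discarded pair in $f$ shares its argument with a kept pair outside $f$. Both conditions on $D_e$ are $\Sigma_2$. $\square$

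## 3. Exact teaching

A pair *teaches a class $S$ exactly to $g$* if, for every $f\in S$, every presentation of $f$, and every index of $f$ given to the teacher, the learner converges to a $j$ with $g_j=f$. It teaches $S$ *up to a finite extension* if we require only that $f\subseteq g_j\subseteq^* f$. It teaches $S$ *up to a finite variant* if we require only that $g_j=^* f$.

Let $b$ be total recursive. Following Angluin and Kriķis, $g$ is *$b$-related* to $t$ if for every $k$ there is a $j$ such that $g_j\supseteq t_k$ and

$$G_j(x)\le b(x,T_k(x))\quad\text{for all but finitely many }x\in W_k .$$

Such a box need not contain the target itself. We therefore call $g$ *exactly $b$-related* to $t$ if $j$ can also be chosen with $g_j=t_k$.

For lower bounds we use a stronger guarantee. A box is *fast* if for every $k$ there is a $j$ with $g_j=t_k$ and $G_j(x)\le T_k(x)$ for all $x$. Let $\mathcal F$ be the class of boxes that are primitive recursive, acceptable and fast. With $b(x,s)=s$, the protocol of Angluin and Kriķis finds an extension of every target in every box of $\mathcal F$.

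### 3.1. Searching a box

A condition on $i$ and $j$ is *searchable* if it has the form $\exists m\,\forall u\,D(i,j,m,u)$, where $D$ is decided by an oracle machine that halts with every box. Searchable conditions include the $\Sigma_2$ conditions and are closed under conjunction and existential quantification.

**Lemma 2.** *For every searchable condition there is a pair whose learner converges to some $j$ satisfying the condition with the teacher's index $i$, whenever such a $j$ exists.*

**Proof:** The teacher sends $i$. At stage $s$ the learner finds the least $\langle j,m\rangle\le s$ such that $D(i,j,m,u)$ holds for all $u\le s$, and guesses $j$. If there is none, it guesses 0. The search settles on the least pair that passes every test. $\square$

Say that $j$ is *$b$-timely for $i$* if there is an $m$ such that for all $x\in W_i$,

$$G_j(x)\le\max\{m,b(x,T_i(x))\}\quad\text{and}\quad g_j(x)=t_i(x).$$

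This is searchable, by quantifying over all $x,s$ with $T_i(x)=s$, and it implies $g_j\supseteq t_i$. A $b$-related box has a $b$-timely program for every $i$. An exactly $b$-related box has one that computes $t_i$. The search for a timely program is in essence the method of Angluin and Kriķis, which comes from Blum and Blum (1975).

### 3.2. Building a box

A *counter* for a statement is a nondecreasing function $c(s)$ that is unbounded just when the statement is true. Every $\Pi_2$ statement has a counter that is primitive recursive jointly in $s$ and the parameters of the statement. Write the statement as $\forall u\,\exists v\,C(u,v)$ with $C$ primitive recursive, and let $c(s)$ be the largest $m\le s$ such that every $u<m$ has a witness $v\le s$.

We specify a program by its answers on pairs $(x,s)$. "Machine $k$" is the program with answers $t(k,x,s)$. Given a nondecreasing $c$, we use two operations.

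1. A program *cut off by $(c,m)$* gives its original answer on $(x,s)$ if $c(x+s)<m$, and answers $?$ otherwise. If $c$ stays below $m$, nothing changes. Otherwise the program computes a finite restriction of its original function.
2. Machine $k$ *slowed by $c$* answers $t(k,x,c(s))$ if $x<c(s)$, and $?$ otherwise. It computes $t_k$ if $c$ is unbounded, and a finite function if $c$ is bounded.

Families of programs are assembled into a box by a fixed primitive recursive numbering of their descriptions.

## 4. What a teacher cannot do

We state the lower bound for a very permissive notion of success. Both machines may toss fair coins, a fixed number of errors is allowed, and the learner may change its guess forever as long as its guesses are eventually all adequate.

**Theorem 1.** *Let $f$ be a partial recursive function with a speedable graph, let $a\in\mathbf N$, and let $\varepsilon>0$. Fix any randomized pair, any index of $f$ for the teacher, and any recursive presentation of $f$. There is a box $g\in\mathcal F$ for which the following event has probability less than $\varepsilon$: at all sufficiently late steps the learner has a current guess $j$, and $g_j=^a f$.*

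The proof uses two lemmas. For $m\ge1$ let

$$X_m=\{e: W_e-\mathrm{Dom}(f)\text{ has at least }m\text{ elements}\}.$$

This set is $\Sigma_2$. The first lemma says that a $\Sigma_2$ test which passes all sound programs must also pass programs that overgeneralize on many inputs.

**Lemma 3.** *If the graph of $f$ is speedable, then every $\Sigma_2$ set $V\supseteq\mathrm{Sub}(f)$ meets every $X_m$.*

**Proof:** We use induction on $m$, for all $V$ at once. If $V$ missed $X_1$, then $\mathrm{Sub}(f)$ would consist of those $e\in V$ such that $t_e$ has no conflict with $f$. It would thus be $\Sigma_2$, contrary to Lemma 1.

Suppose the assertion holds for $m$. Let $u(e,e')$ be the index of a machine that runs machines $e$ and $e'$ in parallel and returns the first answer. Define

$$V'=\bigl\{e:\exists e'\,\bigl[u(e,e')\in V\text{ and }|W_{e'}-(\mathrm{Dom}(f)\cup W_e)|\ge m\bigr]\bigr\}.$$

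This set is $\Sigma_2$. If $e\in\mathrm{Sub}(f)$, then $\{e':u(e,e')\in V\}$ is a $\Sigma_2$ superset of $\mathrm{Sub}(f)$, and so it meets $X_m$. Since $W_e\subseteq\mathrm{Dom}(f)$, it follows that $e\in V'$.

Hence $V'\supseteq\mathrm{Sub}(f)$, and the base case gives an $e\in V'\cap X_1$. For its witness $e'$, we have $u(e,e')\in V\cap X_{m+1}$. $\square$

Put $X=X_{2a+1}$. A tuple $\bar e=(e_0,\dots,e_{n-1})$ has *type $v$*, where $v<n$, if $e_0,\dots,e_{v-1}\in X$ and $e_v\in\mathrm{Sub}(f)$. We now construct boxes in which any adequate program for $f$ reveals the type.

**Lemma 4.** *Let $f$ be an infinite partial recursive function and let $n\ge1$. There are pairwise disjoint recursive sets $J_0,\dots,J_{n-1}$ and boxes $g^{\bar e}$, primitive recursive jointly in $\bar e$ and their arguments, with the following property. If $\bar e$ has type $v$, then $g^{\bar e}\in\mathcal F$, and every $j$ with $g^{\bar e}_j=^a f$ belongs to $J_v$.*

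**Proof:** For $k\in\mathbf N$ and $w<n$, take counters for the following $\Pi_2$ statements:

- $\alpha_k$ for "$t_k=^a f$";
- $\beta_w$ for "at least one of $e_0,\dots,e_{w-1}$ is outside $X$";
- $\gamma_w$ for "$t_{e_w}\subseteq f$."

The box has three kinds of programs. Here $k$ and $m$ range over $\mathbf N$, $w<n$, and $E$ ranges over sets of at most $a$ inputs.

1. The *plain* program $(k,m)$ is machine $k$ cut off by $(\alpha_k,m)$.
2. The *eager* program $(w,k,E,m)$ answers $t(k,x,s)$ if that is a number or if $x\in E$, and otherwise answers $t(e_w,x,s)$. It is then cut off by $(\beta_w,m)$.
3. The *slow* program $(w,k,m)$ is machine $k$ slowed by $\gamma_w$ and then cut off by $(\beta_w,m)$.

Let $J_w$ consist of the indices of the eager and slow programs with first entry $w$.

Suppose $\bar e$ has type $v$. Then $\gamma_v$ is unbounded, and $\beta_v$ stays below some $m_0$. The slow program $(v,k,m_0)$ computes $t_k$ for every $k$, so the box is acceptable.

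To see that it is fast, fix $k$. If $t_k=^a f$ fails, then $\alpha_k$ is bounded, and some plain program is just machine $k$. Otherwise let $E$ be the set of inputs on which $t_k$ and $f$ differ. Outside $E$, every answer of machine $e_v$ is a value of $f$ and hence of $t_k$. Thus the eager program $(v,k,E,m_0)$ computes $t_k$, and it answers no later than machine $k$.

It remains to exclude programs outside $J_v$. Since $f$ is infinite, no finite function is within $a$ errors of it.

- A plain program computes either a finite function or a $t_k$ for which $t_k=^a f$ fails.
- If $w>v$, then $\beta_w$ is unbounded because $e_v\notin X$. All programs in $J_w$ compute finite functions.
- If $w<v$, then $e_w\in X$, so $\gamma_w$ is bounded and the slow programs in $J_w$ compute finite functions. An eager program in $J_w$ either computes a finite function or is defined throughout $W_{e_w}-E$. That set has at least $a+1$ elements outside $\mathrm{Dom}(f)$. $\square$

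We finish with a counting argument. It is in the spirit of the work of Pitt (1989) on probabilistic inference and of cardinality arguments such as that of Kummer (1992), though it uses neither result.

**Proof of Theorem 1:** We may assume $\varepsilon$ is rational. Suppose the event has probability at least $\varepsilon$ for every box in $\mathcal F$. The function $f$ is infinite, since otherwise $\mathrm{Sub}(f)$ would be $\Pi_1$. Apply Lemma 4 with $n\ge2/\varepsilon$.

Call $w$ *heavy* for $\bar e$ if, in the run with box $g^{\bar e}$, the probability that the current guess is in $J_w$ from some step on exceeds $\varepsilon/2$. These events are disjoint, so $0,\dots,n-1$ cannot all be heavy for one tuple. If $\bar e$ has type $v$, then $v$ is heavy by Lemma 4.

Heaviness is a $\Sigma_2$ property of $w$ and $\bar e$. It holds just when there are $N$ and a rational $\delta>\varepsilon/2$ such that, for every $N'\ge N$, the current guess is in $J_w$ throughout steps $N,\dots,N'$ with probability at least $\delta$. Each of these probabilities is a rational number that can be computed by simulation.

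We prove the following for $v=0,\dots,n$.

> For all $e_v,\dots,e_{n-1}$ there are $e_0,\dots,e_{v-1}\in X$ such that $0,\dots,v-1$ are all heavy for $\bar e$.

For $v=0$ there is nothing to prove. Assume it for some $v<n$, fix $e_{v+1},\dots,e_{n-1}$, and let

$$V=\{e_v:\exists e_0,\dots,e_{v-1}\in X\ [\,0,\dots,v\text{ are all heavy for }\bar e\,]\}.$$

This set is $\Sigma_2$. If $e_v\in\mathrm{Sub}(f)$, the induction hypothesis gives $e_0,\dots,e_{v-1}\in X$ that make $0,\dots,v-1$ heavy. The resulting tuple has type $v$, so $v$ is heavy too. Thus $V\supseteq\mathrm{Sub}(f)$. By Lemma 3, $V$ meets $X$, which proves the assertion for $v+1$.

The case $v=n$ makes all of $0,\dots,n-1$ heavy for one tuple, a contradiction. $\square$

The proof needs only that the teacher can be simulated. It therefore applies equally when the teacher has any other fixed function box.

## 5. Which classes can be taught?

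A single target can be built into the learner, but for a class of targets the teacher's index supplies real information. The next theorem says what that index must make possible: deciding in the limit whether another machine ever goes beyond the target.

**Theorem 2.** *For a class $S$ of partial recursive functions, the following are equivalent.*

1. *For every total recursive $b$, some pair teaches $S$ exactly to every primitive recursive box that is exactly $b$-related to $t$.*
2. *Some pair teaches $S$ exactly to every box in $\mathcal F$.*
3. *There is a $\Sigma_2$ relation $R$ such that, for all $i$ with $t_i\in S$ and all $e$, $R(i,e)$ holds if and only if $t_e\subseteq t_i$.*

*The same equivalence holds for teaching up to a finite extension, with $\subseteq^*$ in place of $\subseteq$ in (3).*

**Proof:** We treat both versions together and call the second the starred case. Clearly (1) implies (2).

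Assume (3), and apply Lemma 2 to the condition

> $j$ is $b$-timely for $i$, and there is a $p$ such that $g=g^p$ and $R(i,q(p,j))$.

This is searchable, since $g=g^p$ can be tested one entry at a time. Any $j$ satisfying it has $t_i\subseteq g_j\subseteq t_i$, or $t_i\subseteq g_j\subseteq^* t_i$ in the starred case. A primitive recursive box exactly $b$-related to $t$ has such a $j$. This proves (1).

Now assume (2). For parameters $i,e,z$ we define a primitive recursive box. Let $\alpha_k$ be a counter for "$t_i\subseteq t_k$," and let

$$\gamma(s)=|\{x\le s:T_z(x)\le s\}|,$$

which increases to $|W_z|$. Again there are three kinds of programs.

1. The *plain* program $(k,m)$ is machine $k$ cut off by $(\min\{\gamma,\alpha_k\},m)$. We number programs so that its index is at least $m$.
2. The *eager* program $(k,m)$ answers $t(k,x,s)$ if that is a number or if $x<m$, and otherwise answers $t(e,x,s)$. In the unstarred case only $m=0$ is included.
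3. The *slow* program $k$ is machine $k$ slowed by $\gamma$.

Run the given pair with this box, the index $i$, and the standard presentation of $t_i$. By the recursion theorem we can choose $z$ recursively in $i,e$ so that

$$W_z=\{n:\text{in this run the learner makes a guess}\ge n\text{ or at least }n\text{ mind changes}\}.$$

Then every guess is less than $|W_z|$, and $W_z$ is finite if the learner converges. Fix $i$ with $t_i\in S$. We establish three facts.

*(a) If the learner converges, it converges correctly.* Whenever $W_z$ is finite, the plain program $(k,|W_z|+1)$ is machine $k$ for every $k$. The box is then in $\mathcal F$, and (2) applies.

*(b) If $t_e\subseteq t_i$ (in the starred case, $t_e\subseteq^* t_i$), the learner converges.* It suffices to show that the box is in $\mathcal F$, and we may assume $W_z$ is infinite. The slow programs then make the box acceptable. If $t_i\not\subseteq t_k$, then $\alpha_k$ is bounded, and some plain program is machine $k$. If $t_i\subseteq t_k$, then the eager program $(k,m)$ computes $t_k$ at least as quickly as machine $k$, where $m=0$ in the unstarred case and $m$ is sufficiently large in the starred case. So the box is fast.

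*(c) If $t_i$ is infinite and the learner converges to $j$, then $j$ is eager.* By (a), $g_j$ extends $t_i$ and is infinite. Since $\gamma$ is bounded, $j$ is not slow. If $j$ were the plain program $(k,m)$, then $t_i\subseteq g_j\subseteq t_k$, so $\alpha_k$ would be unbounded. As $\gamma$ reaches $|W_z|>j\ge m$, the cutoff would make $g_j$ finite.

In the unstarred case, let $R(i,e)$ say that at least one of the following holds.

- The learner converges to an eager program, and $t_e$ has no conflict with $t_i$.
- There is a finite function $\sigma$ with $t_e\subseteq\sigma\subseteq t_i$.

This is $\Sigma_2$. If $t_e\subseteq t_i$, then the first clause holds when $t_i$ is infinite, by (b) and (c), and the second holds when $t_i$ is finite. Conversely, an eager program is defined throughout $W_e$. By (a), the first clause therefore gives $W_e\subseteq W_i$, and hence $t_e\subseteq t_i$. The second clause gives this directly.

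In the starred case, allow finitely many conflicts in the first clause, and replace the second by "$t_e$ is finite." The relation is still $\Sigma_2$. An eager program is defined on all but finitely many elements of $W_e$, so the same argument shows that $R(i,e)$ is equivalent to $t_e\subseteq^* t_i$. $\square$

In the corollaries, "teachable" refers to the equivalent conditions (1) and (2), and thus to primitive recursive boxes.

**Corollary 1.** *A partial recursive function is exactly teachable if and only if its graph is nonspeedable. It is teachable up to a finite extension if and only if the complement of its graph is semilow$_{1.5}$.*

**Proof:** Apply Theorem 2 to $S=\{f\}$ and use Lemma 1. $\square$

**Corollary 2.** *For an r.e. set $A$, the function $Z_A$ is exactly teachable if and only if $A$ is nonspeedable. It is teachable up to a finite extension if and only if the complement of $A$ is semilow$_{1.5}$. The function $Z_K$ is teachable in neither sense.*

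**Proof:** We have $W_e\subseteq A$ just when $Z_{W_e}\subseteq Z_A$. Also $t_e\subseteq Z_A$ just when $W_e\subseteq A$ and $t_e$ is nonzero on no input. Both equivalences remain true with finitely many exceptions allowed throughout. The first two assertions follow from Theorem 2 and Soare's theorem.

Let $Y_k$ be the range of a one-one reduction of $W_k$ to $K$, chosen uniformly in $k$. Then $Y_k\subseteq^* K$ just when $W_k$ is cofinite. That property is $\Sigma_3$-complete, so the complement of $K$ is not semilow$_{1.5}$. $\square$

Teachability is not determined by Turing degree. Every r.e. degree contains a nonspeedable r.e. set (Marques, 1975), and hence an exactly teachable language. Every nonlow r.e. degree contains an r.e. set whose complement is semilow$_{1.5}$ but not semilow (Cholak & Epstein, 2017). Such a language can be taught with finitely many extra elements, but by Theorem 1 their number cannot be bounded independently of the box.

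**Corollary 3.** *The class of total recursive functions and the class of finite functions are each exactly teachable. No class containing an infinite partial recursive function and all its finite restrictions is teachable, even up to a finite extension.*

**Proof:** For total $t_i$, the relation $t_e\subseteq t_i$ says that there is no conflict. For finite $t_i$, it says that $t_e\subseteq\sigma\subseteq t_i$ for some finite $\sigma$. Both conditions are $\Sigma_2$.

Let $t_e$ be infinite. Let $t_{i(k)}$ consist of the first $|W_k|$ pairs in a recursive enumeration of $t_e$ without repetitions. Then $t_e\subseteq^* t_{i(k)}$ just when $W_k$ is infinite, which is not a $\Sigma_2$ property of $k$. $\square$

## 6. When is everything teachable?

Theorem 1 excludes every fixed number of errors. It leaves open whether the learner can always get within finitely many errors, if some may fall inside the domain of the target. It can, and the original hypothesis of Angluin and Kriķis suffices. Both proofs in this section use the device, familiar from Blum (1967), of a self-referential program that reacts when it is computed too quickly.

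**Theorem 3.** *For every total recursive $b$, some pair teaches all the partial recursive functions up to a finite variant to every primitive recursive box that is $b$-related to $t$.*

**Proof:** Let $H(p,e,s)$ be the guess at stage $s$ of the search of Lemma 2 for a program in $g^p$ that is $b$-timely for $e$. The function $H$ is total recursive. By the recursion theorem there is a total recursive $e(i,p)$ such that machine $e=e(i,p)$ behaves as follows.

> On input $x$, let $j=H(p,e,x)$. Search for the least $s$ such that $T_i(x)\le s$ or $G^p_j(x)\le s$. If $T_i(x)\le s$, output $t_i(x)$. Otherwise output $g^p_j(x)+1$.

Suppose $g^p$ is $b$-related to $t$. Then there are $j$ and $x_0$ such that $H(p,e,x)=j$ for all $x\ge x_0$, and $g^p_j\supseteq t_e$. For $x\ge x_0$ the second kind of output is therefore impossible. If either $t_i(x)$ or $g^p_j(x)$ is defined for such an $x$, the search ends with the first kind of output, and

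$$t_i(x)=t_e(x)=g^p_j(x).$$

Hence $g^p_j=^* t_i$.

The teacher sends $i$. At stage $s$ the learner finds the least $p_s$ such that $g^{p_s}$ agrees with its box on all triples of numbers at most $s$. It then guesses $H(p_s,e(i,p_s),s)$. The numbers $p_s$ converge to a $p$ with $g^p=g$, so the guesses converge to the $j$ above. $\square$

We next keep the goal exact and strengthen the guarantee. The definition of $b$-relatedness asserts that suitable programs exist, without requiring any way to produce them. A *limiting $b$-compiler* for $g$ is a pointwise limit $r(e)=\lim_s r(e,s)$ of a total recursive function such that, for every $e$, we have $g_{r(e)}=t_e$ and

$$G_{r(e)}(x)\le b(x,T_e(x))\quad\text{for all but finitely many }x\in W_e.$$

The existence of such a compiler is enough, although neither party is told what it is.

**Theorem 4.** *For every total recursive $b$, some pair teaches all the partial recursive functions exactly to every primitive recursive box that has a limiting $b$-compiler. Conversely, if some pair teaches all the partial recursive functions exactly to a box $g$, then $g$ has a limiting $b$-compiler for some total recursive $b$.*

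**Proof:** A recursive approximation can be made primitive recursive without changing its limit, by reporting at stage $s$ the latest value computed within $s$ steps. Let $r^0,r^1,\dots$ list the primitive recursive functions of two arguments. By the recursion theorem, choose $e=e(i,p,l)$ recursively so that machine $e$ behaves as follows.

> On input $x$, compute $t_i(x)$, and let $j=r^l(e,x)$. Call $x$ *early* if $G^p_j(x)<T_i(x)$. If $x$ is early, wait until some $s>x$ is found with $r^l(e,s)\ne j$. Finally, output $t_i(x)$.

Let $B(x,s)$ be the maximum of $b(x,T_{e(i,p,l)}(x))$ over all $i,p,l\le x$ for which $T_i(x)=s$ and $x$ is not early. An empty maximum is 0. We can decide which triples qualify, and their machines halt on $x$, so $B$ is total recursive.

Apply Lemma 2 to the searchable condition

> $j$ is $B$-timely for $i$, and there is an $m$ such that $T_i(x)\le\max\{m,G_j(x)\}$ for all $x\in\mathrm{Dom}(g_j)$.

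Thus the learner rejects programs that are too fast as well as those that are too slow. The first part gives $g_j\supseteq t_i$, and the second gives $\mathrm{Dom}(g_j)\subseteq W_i$. Any such $j$ is correct, so we need only show that one exists.

Let $g=g^p$, and let $r^l$ approximate a limiting $b$-compiler $r$. Put $e=e(i,p,l)$ and $j=r(e)$. Clearly $t_e\subseteq t_i$. If machine $e$ waited forever on some $x\in W_i$, then $x$ would be early and $r^l(e,x)$ would equal $j$. Then $g_j(x)$ would be defined and $t_e(x)$ undefined, which is impossible. So $g_j=t_e=t_i$.

Once $r^l(e,\cdot)$ has settled, an early input would cause an infinite wait. Hence only finitely many inputs are early. For all but finitely many $x\in W_i$,

$$T_i(x)\le G_j(x)\le b(x,T_e(x))\le B(x,T_i(x)).$$

The remaining inputs of $W_i$ are covered by the constants in the condition, so $j$ satisfies it.

For the converse we adapt the proof of Theorem 3 of Angluin and Kriķis. Let $r(e,s)$ be the current guess after $s$ steps of the run with index $e$ and its standard presentation, or 0 if there is none. Its limit satisfies $g_{r(e)}=t_e$. For $x\in W_e$ there is a least $z$ such that

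$$G_{r(e,x)}(x)\le z\quad\text{or}\quad r(e,x+z)\ne r(e,x).$$

Let $b(x,s)$ be the maximum of these $z$ over all $e\le x$ with $T_e(x)=s$. This function is total recursive. For fixed $e$ and all sufficiently large $x\in W_e$, the value $z$ equals $G_{r(e)}(x)$, which gives the required bound. $\square$

## 7. Arbitrary recursive function boxes

The positive results of the last two sections concern primitive recursive boxes, whereas Theorem 2 of Angluin and Kriķis allows all recursive boxes. This raises the following question.

> Which targets can be taught exactly when the box is only known to be recursive?

Let $\mathcal R$ be the class of boxes $g$ for which there is a total recursive $r$ with $g_{r(k)}=t_k$ and $G_{r(k)}(x)\le T_k(x)$ for all $k,x$. These boxes are acceptable and fast, and they have compilers with no overhead. The negative half of the next theorem adapts the locking argument of Blum and Blum (1975), applying it to the box instead of the examples.

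**Theorem 5.** *Let $f$ be partial recursive. If some pair teaches $f$ exactly to every box in $\mathcal R$, then the graph of $f$ is recursive. If the graph is recursive, then for every total recursive $b$ some pair teaches $f$ exactly to every box that is exactly $b$-related to $t$.*

**Proof:** If the graph is recursive, the condition "$j$ is $b$-timely for $i$ and $g_j\subseteq f$" is searchable. Lemma 2 gives the second assertion.

For the first, fix a successful pair, an index of $f$, and its standard presentation. Let $d(j,x,s)=t(\lfloor j/2\rfloor,x,s)$, a box with two copies of each machine. A *patch* is a set $P$ of triples $(j,x,y)$, with at most one $y$ for each $j,x$. Let $d[P]$ answer $y$ on $(j,x,s)$ for every $s$ if $(j,x,y)\in P$, and agree with $d$ elsewhere.

A patch is *true* if $d_j(x)=y$ for all its triples. The finite true patches form an r.e. set. If $P$ is true and $d[P]$ is recursive, then $d[P]\in\mathcal R$, and its programs compute the same functions as those of $d$. A finite patch with just one false triple also gives a box in $\mathcal R$, since either all the even programs or all the odd programs remain correct.

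Call the learner's first guess and each of its mind changes an *event*. We try to construct finite true patches $P_0\subseteq P_1\subseteq\cdots$ and numbers $x_0<x_1<\cdots$ with two properties:

1. every triple in $P_n$ has $x<x_n$;
2. the run with box $d[P_n]$ has $n$ events before any query to that box with $x\ge x_n$.

Start with $P_0=\emptyset$ and $x_0=0$. At stage $n$, dovetail the runs for $P_n$ and for all true patches $P_n\cup\{(j,x,y)\}$ with $x\ge x_n$. If one of them shows $n+1$ events, take its patch as $P_{n+1}$ and choose $x_{n+1}$ large enough.

Suppose every stage ends. The union $P$ is true, and $d[P]$ is recursive because its entries with $x<x_n$ agree with those of $d[P_n]$. Thus $d[P]\in\mathcal R$. But its run has infinitely many events, a contradiction.

So some stage $n$ never ends. The run for $P_n$ then has exactly $n$ events, and its final guess $j$ satisfies $d_j=f$. For any $x\ge x_n$ and any $y$, the run for $P_n\cup\{(j,x,y)\}$ begins with the same $n$ events.

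If $(x,y)\in f$, this patch is true, so there is no further event. If $(x,y)\notin f$, the patched box is in $\mathcal R$ but its program $j$ is wrong, so there must be a further event. Therefore

$$\{(x,y):x\ge x_n\text{ and }(x,y)\notin f\}$$

is r.e. The graph of $f$ is r.e. and has only finitely many pairs with $x<x_n$, so it is recursive. $\square$

## 8. Discussion

A bound on how slow the learner may be suffices for teaching an extension of the target. Teaching the target itself also depends on how fast the learner may be. For a teacher with the standard box, and learners whose boxes are exactly $b$-related to it for a known $b(x,s)\ge s$, our results give the following answers for individual targets.

| Learner's boxes | Goal | Teachable targets |
|---|---|---|
| Recursive, with or without a $b$-compiler | Exact | Those with recursive graph |
| Primitive recursive | Exact, or a fixed number of errors | Those with nonspeedable graph |
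| Primitive recursive | Finite extension | Those whose graph has semilow$_{1.5}$ complement |
| Primitive recursive | Finite variant | All |
| Primitive recursive, with a limiting $b$-compiler | Exact | All |

In the second row randomization gives no intermediate possibility. By Theorem 1 and Corollary 1, the best success probability that can be guaranteed over all the boxes is 1 for a nonspeedable graph and 0 for a speedable one.

Two questions remain. We have not determined which targets can be taught up to a finite extension or a finite variant to arbitrary recursive boxes. Also, our protocols use the fact that the teacher's programming system is known, whereas the teacher of Angluin and Kriķis needs only oracle access to its own box. The lower bounds cover such a teacher whenever the standard box is among its possible boxes, but we do not know how much of Theorems 3 and 4 survives for it.

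## References

Angluin, D., & Kriķis, M. (2003). Learning from different teachers. *Machine Learning*, 51, 137–163.

Bennison, V. L., & Soare, R. I. (1978). Some lowness properties and computational complexity sequences. *Theoret. Comput. Sci.*, 6, 233–254.

Blum, L., & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Inform. Control*, 28, 125–155.

Blum, M. (1967). A machine-independent theory of the complexity of recursive functions. *Journal of the ACM*, 14, 322–336.

Blum, M., & Marques, I. (1973). On complexity properties of recursively enumerable sets. *J. Symbolic Logic*, 38, 579–593.

Cholak, P., & Epstein, R. (2017). Computably enumerable sets that are automorphic to low sets. *Computability*, 6. arXiv:1510.04199.

Gold, E. M. (1967). Language identification in the limit. *Inform. Control*, 10, 447–474.

Jain, S., & Stephan, F. (2010). Numberings optimal for learning. *J. Comput. Syst. Sci.*, 76, 233–250.

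Kummer, M. (1992). A proof of Beigel's cardinality conjecture. *J. Symbolic Logic*, 57, 677–681.

Marques, I. (1975). On degrees of unsolvability and complexity properties. *J. Symbolic Logic*, 40, 529–540.

Pitt, L. (1989). Probabilistic inductive inference. *Journal of the ACM*, 36, 383–433.

Soare, R. I. (1977). Computational complexity, speedable and levelable sets. *J. Symbolic Logic*, 42, 545–563.
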